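# A SHORT CONVERGENCE PROOF FOR KIWIEL'S QUADRATIC APPROXIMATION METHOD FOR INEQUALITY CONSTRAINED MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper gives a short analysis of the method of [Kiwiel 1981] for minimizing $f_0(x)$ subject to $f(x)\le 0$, where $f_0$ and $f$ are maxima of finitely many continuously differentiable functions on $R^N$. Kiwiel proved two theorems, both for variable metric matrices that are bounded and uniformly positive definite. His Theorem 5.2 says that, from any starting point, every accumulation point is either feasible and stationary, or infeasible and stationary for the constraint violation. His Theorem 6.4 gives a linear rate for convex, twice continuously differentiable problems. It requires compactness, strict convexity, Slater and Hessian conditions, a feasible iterate, and the absence of direct prediction steps. We prove both theorems under his hypotheses (Theorems 5.3 and 6.4 below), with a rate constant at least as good as his.

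The method descends from the methods of centers of [Huard 1968] and [Pironneau and Polak 1972]. Related algorithms are analyzed in [Chaney 1976; Polak, Trahan and Mayne 1979; Kiwiel 1983; Wiest and Polak 1992]. The simplest earlier analysis known to us is that of [Polak and He 1991; Polak 1997]. It treats a method with a fixed metric and Armijo steps, proves that the optimal value of the direction finding problem is continuous, and deduces uniform descent near each nonstationary point. This does not apply directly to Kiwiel's method, whose metric and active sets may jump. Kiwiel bounds the directions and constructs a locally uniform step-size. For the rate he analyzes the line search a second time and introduces an auxiliary center problem, whose dual is handled by results of Pironneau and Polak.

We need none of these steps. To each line search we attach one trial step whose squared length is at most a constant times the decrease achieved. Along a convergent subsequence the trial steps therefore tend to zero, whatever the directions do. This gives a single inequality between the predicted decrease and the linearization error (Lemma 5.2). A first order bound on that error yields global convergence, and a second order bound yields the step-size estimate for the rate. The only outside facts used are elementary calculus and the Karush-Kuhn-Tucker conditions for a quadratic program.

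The ingredients are classical, and our contribution is their arrangement around Lemma 5.2. Testing the last rejected Armijo step is a standard device [Bertsekas 1999], and line searches are analyzed through a model error in [Malitsky and Ochs 2019]. Lemma 6.3 applies the inequality of [Polyak 1963] (see also [Karimi, Nutini and Schmidt 2016]) to the Lagrangian at the subproblem multipliers. That Lagrangian is already expanded by Pironneau and Polak and by Kiwiel and, as we recall, in the later work of Polak and his coauthors, so we claim no priority for this lemma. Our comparison with [Kiwiel 1981] is based on its full text. For the other work on methods of centers it rests on abstracts and recollection.

Para. 2 restates the optimality conditions, and paras. 3 and 4 describe the method. Global convergence is proved in para. 5 and the rate in para. 6.

We write $\langle x,y\rangle$ and $|x|$ for the Euclidean scalar product and norm, $|x|_A^2=\langle Ax,x\rangle$, and $f^+=\max\{f,0\}$. Primes denote derivatives with respect to $x$. "Almost all" means all but finitely many.

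## 2. PROBLEM STATEMENT

The problem is

$$(2.1)\qquad \min f_0(x)\quad\text{s.t. } f(x)\le 0,\qquad f_0=\max_{1\le i\le n}h_i,\quad f=\max_{n<i\le n+m}h_i ,$$

where each $h_i:R^N\to R$ is continuously differentiable. Define the gaps

$$a_i(x)=\begin{cases}f_0(x)+f^+(x)-h_i(x), & i\le n,\\ f^+(x)-h_i(x), & i>n.\end{cases}$$

They are continuous and nonnegative, and at every $x$ at least one of them vanishes. For $\lambda$ in the unit simplex $S\subset R^{n+m}$ put

$$L(x,\lambda)=\sum_i\lambda_ih_i(x),\qquad a(x,\lambda)=\sum_i\lambda_ia_i(x),\qquad s(\lambda)=\sum_{i\le n}\lambda_i .$$

Then

$$(2.2)\qquad L(x,\lambda)=s(\lambda)f_0(x)+f^+(x)-a(x,\lambda).$$

Both kinds of stationarity are expressed by the system

$$(2.3)\qquad L'(x,\lambda)=0,\qquad a(x,\lambda)=0,\qquad \lambda\in S .$$

If $x$ is feasible, (2.3) is the Fritz John system for (2.1), and we call $x$ *stationary for (2.1)* when it has a solution $\lambda$. If $x$ is infeasible, then $a_i(x)>0$ for $i\le n$, so (2.3) forces $s(\lambda)=0$. It then says that a convex combination of the gradients of the functions attaining $f(x)$ vanishes, that is, $x$ is *stationary for*

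$$(2.4)\qquad \min f(x).$$

These are the notions used in [Kiwiel 1981].

## 3. DIRECTION FINDING PROBLEM

Given $x$, a number $\delta>0$ and a symmetric positive definite matrix $A$, let $I(x,\delta)=\{i: a_i(x)\le\delta\}$. This set is not empty. Hence the quadratic program

$$(3.1)\qquad \min_{\beta,p}\ \beta+\tfrac12|p|_A^2\quad\text{s.t. }\ \langle h_i'(x),p\rangle-a_i(x)\le\beta,\quad i\in I(x,\delta),$$

has a unique solution $(\beta,p)$. By the Karush-Kuhn-Tucker conditions there is a $\lambda\in S$, supported on the constraints of (3.1) that hold with equality, such that $Ap=-L'(x,\lambda)$. Summing those equalities with weights $\lambda_i$ gives

$$(3.2)\qquad -\beta=|p|_A^2+a(x,\lambda)\ge 0 .$$

Since $a_i(x)\ge0$, the constraints of (3.1) also give

$$(3.3)\qquad \langle h_i'(x),tp\rangle-a_i(x)\le t\beta\qquad\text{for } t\in[0,1],\ i\in I(x,\delta).$$

## 4. ALGORITHM

At the point $x^k$ the method uses the improvement function $\phi_k(x)=\max\{f_0(x)-f_0(x^k),f(x)\}$, for which $\phi_k(x^k)=f^+(x^k)$. Its increment is

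$$(4.1)\qquad \psi_k(q):=\phi_k(x^k+q)-\phi_k(x^k)=\max_i\{h_i(x^k+q)-h_i(x^k)-a_i(x^k)\}.$$

With the final accuracy parameter set to zero, Kiwiel's algorithm is as follows.

**Step 0.** Fix $x^0\in R^N$, $\eta^0\in R$, $\underline\delta>0$, $\gamma\in[0,1)$, $\varepsilon\in(0,1)$ and $0<m_1<m_2<1$. Put $k=0$.

**Step 1.** Pick a symmetric positive definite $A_k$ and $\delta^k\ge\underline\delta$. Solve (3.1) with the data $x^k,\delta^k,A_k$ to get $\beta^k,p^k$ and a multiplier $\lambda^k$. Write $b_k=-\beta^k$.

**Step 2.** Stop if $b_k=0$.

**Step 3** (direct prediction). If $\psi_k(p^k)<0$ and $\beta^k\ge\gamma\eta^k$, put $\alpha^k=1$ and skip Step 4.

**Step 4** (line search). Find $\tilde\alpha^k$ by one of two rules.

- (i) Armijo: $\tilde\alpha^k$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\psi_k(\alpha p^k)\le-\varepsilon\alpha b_k$.
- (ii) Goldstein: $\tilde\alpha^k$ is any $\alpha>0$ with $-m_2\alpha b_k\le\psi_k(\alpha p^k)\le-m_1\alpha b_k$.

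Then take $\alpha^k=\tilde\alpha^k$, or any $\alpha^k>0$ with $\psi_k(\alpha^kp^k)\le\psi_k(\tilde\alpha^kp^k)$.

**Step 5.** Put $x^{k+1}=x^k+\alpha^kp^k$ and $\eta^{k+1}=\max\{\eta^k,\beta^k\}$. Increase $k$ by one and return to Step 1.

Kiwiel restricts $\eta^0$, but the proofs below allow any value. Rule (i) is always well defined. Indeed, let $q=\alpha p^k$ and $\alpha\downarrow0$. By (3.3) the terms of (4.1) with $i\in I(x^k,\delta^k)$ are at most $-\alpha b_k+o(\alpha)$, and the other terms have negative limits.

Every step achieves a decrease $\Delta_k:=-\psi_k(\alpha^kp^k)>0$, and the definition of $\phi_k$ gives

$$(4.2)\qquad f(x^{k+1})\le f^+(x^k)-\Delta_k,\qquad f_0(x^{k+1})\le f_0(x^k)+f^+(x^k)-\Delta_k .$$

In particular $f^+(x^k)$ never increases, so feasibility, once reached, is kept.

## 5. CONVERGENCE

Feasibility of the limit points depends on the following condition of Kiwiel's.

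**(A1)** No point $x$ with $0<f(x)\le f(x^0)$ is stationary for (2.4).

**PROPOSITION 5.1.** *If the algorithm stops at $x^k$, then $(x^k,\lambda^k)$ satisfies (2.3). Under (A1), $x^k$ is also feasible.*

*Proof.* If $b_k=0$, then (3.2) gives $a(x^k,\lambda^k)=0$ and $p^k=0$, so $L'(x^k,\lambda^k)=0$. The last claim follows from $f^+(x^k)\le f^+(x^0)$. ∎

In the rest of the paper the sequence $\{x^k\}$ is infinite, and there are constants $0<\gamma_1\le\gamma_2$ such that

$$(5.1)\qquad \gamma_1|z|^2\le|z|_{A_k}^2\le\gamma_2|z|^2\qquad\text{for all } k \text{ and } z .$$

Since $|L'(x^k,\lambda^k)|^2=|A_kp^k|^2\le\gamma_2|p^k|^2_{A_k}$, (3.2) yields

$$(5.2)\qquad \gamma_1|p^k|^2\le b_k,\qquad a(x^k,\lambda^k)+|L'(x^k,\lambda^k)|^2/\gamma_2\le b_k .$$

Let $c=\min\{\varepsilon/2,m_1\}$ and $\kappa=\max\{\varepsilon,m_2\}<1$. At a line search iteration put $t_k=\min\{1,2\tilde\alpha^k\}$ under rule (i) and $t_k=\min\{1,\tilde\alpha^k\}$ under rule (ii). Call $q^k=t_kp^k$ the *trial step*. Both rules give

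$$(5.3)\qquad c\,t_kb_k\le\Delta_k,\qquad\text{and}\qquad \psi_k(q^k)\ge-\kappa t_kb_k\ \text{ if } t_k<1 .$$

The first inequality comes from the acceptance of $\tilde\alpha^k$. The second holds because a $t_k<1$ either was rejected by rule (i) or satisfies the left inequality of rule (ii). The linearization error at the trial step is

$$E_k=\max_i\{h_i(x^k+q^k)-h_i(x^k)-\langle h_i'(x^k),q^k\rangle\}.$$

**LEMMA 5.2.** *Let $K$ be an infinite set of line search iterations along which $x^k\to\bar x$. Then $t_kb_k\to0$ and $q^k\to0$ along $K$, and for almost all $k\in K$*

$$(5.4)\qquad t_k=1\qquad\text{or}\qquad (1-\kappa)\,t_kb_k\le E_k .$$

*Proof.* Put $F=f_0$ if some iterate is feasible, and $F=f$ otherwise. By (4.2), $0<\Delta_k\le F(x^k)-F(x^{k+1})$ for almost all $k$. Thus $F(x^k)$ eventually decreases and has a subsequence tending to $F(\bar x)$, so $\Delta_k\to0$. By (5.2) and (5.3),

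$$\gamma_1|q^k|^2\le t_kb_k\le\Delta_k/c\to0,\qquad k\in K .$$

It follows that, for almost all $k\in K$,

$$\langle h_i'(x^k),q^k\rangle-a_i(x^k)\le-t_kb_k\qquad\text{for every } i .$$

For $i\in I(x^k,\delta^k)$ this is (3.3). For the other indices it holds because $a_i(x^k)>\underline\delta$, while the two remaining terms tend to zero. Now (4.1) gives $\psi_k(q^k)\le E_k-t_kb_k$, and comparison with (5.3) proves (5.4). ∎

**THEOREM 5.3.** *Under (5.1), every accumulation point $(\bar x,\bar\lambda)$ of $\{(x^k,\lambda^k)\}$ satisfies (2.3). Consequently each accumulation point of $\{x^k\}$ is feasible and stationary for (2.1), or infeasible and stationary for (2.4). The second case cannot occur if (A1) holds or if $x^0$ is feasible.*

*Proof.* Let $(x^k,\lambda^k)\to(\bar x,\bar\lambda)$ along $K$. By (5.2) and continuity, it suffices to show that $b_k\to0$ along an infinite subset of $K$. We may therefore assume that all iterations in $K$ are of one of the following kinds.

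A) *Direct prediction.* For $j<k$ in $K$ we have $\beta^k\ge\gamma\eta^k\ge\gamma\beta^j$, that is, $b_k\le\gamma b_j$. Hence $b_k\to0$.

B) *Line search with $t_k=1$.* Then $b_k=t_kb_k\to0$ by Lemma 5.2.

C) *Line search with $t_k<1$.* Both $x^k$ and $x^k+q^k$ tend to $\bar x$. The mean value theorem and the continuity of the gradients give $E_k\le\rho_k|q^k|$ with $0\le\rho_k\to0$. Dividing (5.4) by $t_k$ and using (5.2), we get, for almost all $k\in K$,

$$(1-\kappa)b_k\le\rho_k|p^k|\le\rho_k\sqrt{b_k/\gamma_1}.$$

Hence $b_k\to0$.

This proves (2.3). Since $S$ is compact, every accumulation point of $\{x^k\}$ is such an $\bar x$. The last claim follows from $f^+(\bar x)\le f^+(x^0)$. ∎

## 6. RATE OF CONVERGENCE

We keep (5.1) and add the hypotheses of [Kiwiel 1981, para. 6]. Let

$$B=\begin{cases}\{x: f_0(x)\le f_0(x^0),\ f(x)\le0\} & \text{if } x^0 \text{ is feasible},\\ \{x:f(x)\le f(x^0)\} & \text{otherwise}.\end{cases}$$

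**(6.1) Assumptions.**

- (i) The $h_i$ are convex and twice continuously differentiable.
- (ii) $B$ is compact, and $f_0$ is strictly convex on $B$.
- (iii) $f(\tilde x)<0$ for some $\tilde x$.
- (iv) $\gamma=0$, so that every iteration is a line search.

The solutions of (2.1) are the minimizers of $f_0$ on the nonempty compact convex set $B\cap\{f\le0\}$. So there is exactly one, $\hat x$. Let $\Lambda$ be the compact set of all $\lambda$ such that $(\hat x,\lambda)$ satisfies (2.3). The last hypothesis is that, for some $\mu>0$ (Kiwiel's $m^0$),

$$(6.2)\qquad \langle z,L''(x,\lambda)z\rangle\ge\mu|z|^2\quad\text{for all } z,\ \text{all } x \text{ near } \hat x \text{ and all } \lambda\in S \text{ near } \Lambda .$$

**LEMMA 6.1.** *We have $x^k\to\hat x$, $\operatorname{dist}(\lambda^k,\Lambda)\to0$ and $\underline\lambda:=\min_{\lambda\in\Lambda}s(\lambda)>0$.*

*Proof.* Let $(x,\lambda)$ satisfy (2.3), and put $s=s(\lambda)$. By convexity $x$ minimizes $L(\cdot,\lambda)$, so (2.2) gives, for every $y$,

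$$sf_0(x)+f^+(x)=L(x,\lambda)\le L(y,\lambda)\le sf_0(y)+(1-s)f(y).$$

Taking $y=\tilde x$ shows that $s>0$, so $x$ is feasible by para. 2. Taking $y=\hat x$ then shows that $x=\hat x$. By (4.2) the pairs $(x^k,\lambda^k)$ lie in the compact set $B\times S$, and by Theorem 5.3 all their accumulation points lie in $\{\hat x\}\times\Lambda$. Finally, $s(\cdot)$ is positive on the nonempty compact set $\Lambda$. ∎

**LEMMA 6.2.** *Let $M>\max_i\|h_i''(\hat x)\|$ and $\underline\alpha=c\min\{1,\,2(1-\kappa)\gamma_1/M\}$. Then*

$$(6.3)\qquad \Delta_k\ge\underline\alpha\,b_k\qquad\text{for almost all } k .$$

*Proof.* Lemma 5.2 applies to the whole sequence, so $q^k\to0$. For almost all $k$, Taylor's formula and (5.2) give

$$E_k\le\tfrac12M|q^k|^2\le Mt_k^2b_k/(2\gamma_1).$$

By (5.4), either $t_k=1$ or $t_k\ge2(1-\kappa)\gamma_1/M$. Now use (5.3). ∎

Write $e_k=f_0(x^k)-f_0(\hat x)$ and $\nu=\min\{1,\,2\mu/\gamma_2\}$.

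**LEMMA 6.3.** *For almost all $k$ such that $x^k$ is feasible, $b_k\ge\nu\,s(\lambda^k)\,e_k$.*

*Proof.* Put $g=L'(x^k,\lambda^k)$ and $z=\hat x-x^k$. For almost all $k$, Lemma 6.1 allows us to use (6.2) on the segment from $x^k$ to $\hat x$. Therefore

$$L(x^k,\lambda^k)-L(\hat x,\lambda^k)\le-\langle g,z\rangle-\tfrac12\mu|z|^2\le|g|^2/(2\mu).$$

Both points are feasible, so by (2.2) the left side is at least $s(\lambda^k)e_k-a(x^k,\lambda^k)$. Hence, by (5.2),

$$s(\lambda^k)e_k\le a(x^k,\lambda^k)+|g|^2/(2\mu)\le b_k/\nu . \qquad ∎$$

**THEOREM 6.4.** *Assume (5.1), (6.1) and (6.2), and suppose that some iterate is feasible. Let $\underline\alpha>0$ be any constant satisfying (6.3), for example that of Lemma 6.2. Then for each $\tau\in(0,1)$ and almost all $k$,*

$$(6.4)\qquad f_0(x^{k+1})-f_0(\hat x)\le\big[1-\underline\alpha\,\nu\,\underline\lambda\,(1-\tau)\big]\big[f_0(x^k)-f_0(\hat x)\big].$$

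*Proof.* For almost all $k$ the point $x^k$ is feasible and, by Lemma 6.1, $s(\lambda^k)\ge(1-\tau)\underline\lambda$. Then (4.2), (6.3) and Lemma 6.3 give

$$e_k-e_{k+1}\ge\Delta_k\ge\underline\alpha\,b_k\ge\underline\alpha\,\nu\,\underline\lambda\,(1-\tau)\,e_k . \qquad ∎$$

**COROLLARY 6.5.** *Under the assumptions of Theorem 6.4, $x^k\to\hat x$ R-linearly.*

*Proof.* Fix $\hat\lambda\in\Lambda$. By (6.2), (2.3) and (2.2), for almost all $k$,

$$\tfrac12\mu|x^k-\hat x|^2\le L(x^k,\hat\lambda)-L(\hat x,\hat\lambda)\le s(\hat\lambda)e_k\le e_k .$$

The claim follows from (6.4). ∎

**Remark 6.6.** Kiwiel's estimate (6.21), which his proof likewise gives for almost all $k$, is (6.4) with $\mu/\gamma_2$ in place of $\nu$. He derives it under the normalization $\mu\le\gamma_2$. In that case $\nu\ge\mu/\gamma_2$, so (6.4) implies his estimate. The constant $\underline\alpha$ obtained in his Lemma 6.1 is at most $\frac12\min\{\varepsilon,m_1\}\min\{1,(1-\kappa)\gamma_1/M_B\}$, where $M_B$ is the largest norm of the Hessians $h_i''$ on $B$. Lemma 6.2 with $M=2M_B$ gives a constant at least this large.
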